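\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}{Result}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\title{Deterministic $(1+\eps)$-Approximate Directed Densest Subgraph\\ in $O(\log\log n)$ MPC Rounds with Linear Total Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The directed densest subgraph problem is a basic primitive of graph mining. We study it in the Massively Parallel Computation (MPC) model with $O(n^\delta)$ memory per machine. For all constants $\eps>0$ and $\delta\in(0,1)$, we give a \emph{deterministic} algorithm that finds a $(1+\eps)$-approximation in $O(\log\log n)$ rounds with $O(m+n)$ total memory. The fastest published algorithm for this problem in this regime, by Mitrovi\'c, Pan, Qaempanah, and Raeisi~\cite{MPQR25}, is randomized and finds a $(2+\eps)$-approximation in $\tO(\sqrt{\log n})$ rounds with $O(m+n^{1+\delta})$ total memory. We therefore reduce the number of rounds exponentially, while also improving the approximation and the memory and using no randomness. The same guarantees hold for undirected graphs.
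\end{abstract}

\section{Introduction}
In the directed densest subgraph (DS) problem, we are given a directed graph with $n$ vertices and $m$ edges. We seek vertex sets $S$ and $T$ that maximize $|E(S,T)|/\sqrt{|S||T|}$, where $E(S,T)$ consists of the edges with tail in $S$ and head in $T$. Kannan and Vinay~\cite{KV99} proposed this objective for the analysis of web graphs, and it has since been used in community detection, fraud detection, and computational biology. Charikar~\cite{Cha00} showed that it can be optimized in polynomial time.

The graphs in these applications often do not fit on one machine, which motivates studying the problem in Massively Parallel Computation (MPC). In $O(\log n)$ rounds, peeling gives a $(2+\eps)$-approximation~\cite{BKV12} and multiplicative weights give a $(1+\eps)$-approximation~\cite{BGM14}. With $\tO(n)$ memory per machine, Mitrovi\'c and Pan~\cite{MP26} recently obtained a $(1+\eps)$-approximation in $O(1)$ rounds. They also obtained this approximation in one semi-streaming pass.

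Much less is known when machines have only $O(n^\delta)$ memory. For directed DS, \cite{MPQR25} gives a $(2+\eps)$-approximation in $\tO(\sqrt{\log n})$ rounds. That paper asks whether the factor can be lowered to $1+\eps$, as it can for undirected graphs~\cite{GLM19}, and whether fewer rounds suffice. Ghaffari and Grunau~\cite{GG25} went below $\sqrt{\log n}$ rounds for the related problem of low out-degree orientation, with an $O(\log\log n)$-approximation in $\poly(\log\log n)$ rounds. Building on their work, Mitrovi\'c, Pan, and Sheu~\cite{MPS26} approximated undirected DS within $4+\eps$ in $\tO(\log^{1/3}n)$ rounds and within $6+\eps$ in $\tO(\log^{1/4}n)$ rounds.

These faster algorithms give up accuracy. They also begin by randomly reducing the density to $O(\log n)$. In a directed graph the relevant in-degrees and out-degrees can differ by a polynomial factor, so no single sampling rate makes both small. This raises the question: \emph{Can directed DS be approximated almost exactly in $O(\log\log n)$ rounds with sublinear memory, and can this be done without sampling?}

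\subsection{Our contributions}
We answer both parts affirmatively. Table~\ref{tab} compares our bounds with the published ones.

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & Approximation & Memory per machine & Total memory & Rounds & Reference\\
\hline
Undirected & $1+\eps$ & $O(n^\delta)$ & $\tO(m+n^{1+\delta})$ & $\tO(\sqrt{\log n})$ & \cite{GLM19}\\
 & $4+\eps$ & $O(n^\delta)$ & $\tO(m+n^{1+\delta})$ & $\tO(\log^{1/3}n)$ & \cite{MPS26}\\
 & $6+\eps$ & $O(n^\delta)$ & $\tO(m+n^{1+\delta})$ & $\tO(\log^{1/4}n)$ & \cite{MPS26}\\
 & $1+\eps$ & $O(n^\delta)$ & $O(m+n)$ & $O(\log\log n)$ & This work\\
\hline
Directed & $1+\eps$ & $\tO(n)$ & $\tO(m)$ & $O(1)$ & \cite{MP26}\\
 & $1+\eps$ & $O(n^\delta)$ & $\tO(m+n)$ & $O(\log n)$ & \cite{BGM14}\\
 & $2+\eps$ & $O(n^\delta)$ & $O(m+n^{1+\delta})$ & $\tO(\sqrt{\log n})$ & \cite{MPQR25}\\
 & $1+\eps$ & $O(n^\delta)$ & $O(m+n)$ & $O(\log\log n)$ & This work\\
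\hline
\end{tabular}
\caption{MPC algorithms for DS with constant $\eps$ and $\delta$. All are randomized except \cite{BGM14} and ours.}
\label{tab}
\end{table}

\begin{result}[Theorem~\ref{thm:main} rephrased]\label{res1}
For all constants $\eps>0$ and $\delta\in(0,1)$, a deterministic MPC algorithm computes a $(1+\eps)$-approximate directed DS in $O(\log\log n)$ rounds, using $O(n^\delta)$ memory per machine and $O(m+n)$ total memory.
\end{result}

Result~\ref{res1} settles both MPC questions of \cite{MPQR25} with one algorithm. The memory bound hides no logarithmic factors, and it includes the cost of guessing the optimal density and the ratio of the two set sizes. Local computation takes polynomial time.

\begin{result}[Corollary~\ref{cor:undirected} rephrased]\label{res2}
The guarantees of Result~\ref{res1} also hold for undirected DS.
\end{result}

For comparison, \cite{MPS26} asks for any constant approximation in $\poly(\log\log n)$ rounds, and describes obstacles to reaching near-linear total memory.

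\section{Preliminaries}
\textbf{Notation.} We fix $\delta\in(0,1)$ and $\eps\le 1/100$ with $1/\eps$ an integer. Hidden constants, including the exponent in $\poly\log n$, may depend on both. The letters $n$ and $m$ always refer to the input graph, which has no parallel edges and at least one edge. We assume that $n$ exceeds a suitable constant, since smaller inputs fit on one machine. We write $x_+=\max\{x,0\}$. For an edge set $F$, we write $d_F(v)$ for the number of edges of $F$ incident to $v$.

\textbf{Directed densest subgraph.} As in \cite{MPQR25}, we view the input as an undirected bipartite graph whose sides $V_1,V_2$ are copies of the vertex set. An edge from $u$ to $v$ joins $u\in V_1$ to $v\in V_2$. For nonempty $S\subseteq V_1$ and $T\subseteq V_2$, let $\rho(S,T)=|E(S,T)|/\sqrt{|S||T|}$, and let $\rho^*$ be the maximum of this quantity. A pair is an $\alpha$-approximation if $\rho(S,T)\ge\rho^*/\alpha$.

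\textbf{Capacitated graphs.} A \emph{capacitated graph} is a loopless undirected multigraph $G=(V,E)$ with a capacity $k_v>0$ on each vertex. It is stored as a list of edges, each carrying the capacities of its endpoints. For $U\subseteq V$, let $E(U)$ be the set of edges inside $U$, and let $k(U)=\sum_{v\in U}k_v$. Define
\[
\mu(G)=\max_{\emptyset\ne U\subseteq V}\frac{|E(U)|}{k(U)},
\]
with $\mu(G)=0$ if $V$ is empty. A set $U$ is a \emph{witness} if $|E(U)|>k(U)$.

\textbf{Massively Parallel Computation (MPC).} The input is spread over machines with $O(n^\delta)$ words of $O(\log n)$ bits each. In a round, every machine computes locally and then sends and receives $O(n^\delta)$ words. The total memory is the sum of the machines' memories. Sorting and prefix sums on $N\le\poly(n)$ words take $O(1)$ deterministic rounds and $O(N+n^\delta)$ total memory~\cite{Goo99,GSZ11}. We use their standard consequences: in $O(1)$ rounds one can sum or rank the records that share a key, and join two tables on a key, with memory linear in the input and output.

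\textbf{Expanders.} We use the Margulis--Gabber--Galil graphs.

\begin{theorem}[\cite{GG81}; see {\cite[Construction 8.1 and Theorem 8.2]{HLW06}}]\label{thm:expander}
For every positive integer $q$ there is an $8$-regular undirected multigraph on $\mathbb Z_q^2$, whose neighbors are given by eight explicit affine maps, with the following property. On the space orthogonal to the all-ones vector, every eigenvalue of its adjacency matrix has absolute value at most $5\sqrt2<8^{0.95}$.
\end{theorem}

\section{The base algorithm}
We first reduce directed DS to finding witnesses. We then describe a simple process that finds witnesses in $O(\log n)$ steps. Section~\ref{sec:mpc} builds the fast algorithm from this process.

For $k_S,k_T>0$, define the capacitated graph $G(k_S,k_T)$ as follows. Give capacity $k_S$ to the vertices of $V_1$ and capacity $k_T$ to those of $V_2$. Then delete every vertex whose degree in the input is smaller than its capacity.

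\begin{lemma}[Reduction to witnesses]\label{lem:reduction}
\leavevmode
\begin{enumerate}
\item[(a)] If $S\cup T$ is a witness in $G(k_S,k_T)$, with $S\subseteq V_1$ and $T\subseteq V_2$, then $\rho(S,T)>2\sqrt{k_Sk_T}$.
\item[(b)] There are $a,b\in[1/2,n]$ with $2\sqrt{ab}=\rho^*$ such that $\mu(G(k_S,k_T))\ge\beta$ whenever $\beta\ge1$, $k_S\le a/\beta$, and $k_T\le b/\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), we have $|E(S,T)|>k_S|S|+k_T|T|\ge2\sqrt{k_Sk_T|S||T|}$. In particular, both sets are nonempty.

For (b), let $(S^*,T^*)$ be optimal, with edge set $E^*$. Put $a=|E^*|/(2|S^*|)$ and $b=|E^*|/(2|T^*|)$. We recall from \cite[Lemma 3.1]{MPQR25} why $d_{E^*}(v)\ge a$ for all $v\in S^*$. This is clear if $|S^*|=1$. Otherwise, deleting $v$ cannot raise the density, so $d_{E^*}(v)\ge(1-\sqrt{1-1/|S^*|})|E^*|\ge a$. These degrees are thus between $1$ and $n$, which gives $a\in[1/2,n]$. The same holds for $T^*$ and $b$. Hence no vertex of $S^*\cup T^*$ is deleted, and this set has capacity at most $|E^*|/\beta$.
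\end{proof}

\begin{lemma}[Sufficient condition for a witness]\label{lem:witness}
If an edge set $F$ satisfies $|F|>\sum_v\min\{k_v,d_F(v)\}$, then $U=\{v:d_F(v)\ge k_v\}$ is a witness.
\end{lemma}
\begin{proof}
We have $|E(U)|\ge|F|-\sum_{v\notin U}d_F(v)>k(U)$.
\end{proof}

If each edge can be fractionally assigned to its endpoints within their capacities, then there is no witness. Algorithm~\ref{alg:base} searches for such an assignment. We state it for abstract \emph{slots}, because a vertex will later own many of them. Each slot has a level, which acts as a price. An edge spreads itself over its lowest slots, and an overloaded slot raises its level after a delay.

\begin{algorithm}[h]
\caption{Computes a fractional assignment using delayed level increases}
\label{alg:base}
\textbf{Input:} a set $F$ of edges; for each $e\in F$, a set $\Gamma(e)$ of at most $K$ slots; for each slot $\sigma$, a size $s_\sigma>0$ and an integer delay $D_\sigma\ge1$; an integer $\tau\ge1$. Set $W=K/\eps$.

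\smallskip
For $t=0,1,\dots,\tau$:
\begin{enumerate}
\item The \emph{level} $h_\sigma(t)$ is the maximum of $h_\sigma(t')+D_\sigma$ over all times $t'\le t-D_\sigma$ at which $\sigma$ was overloaded. It is $0$ if there is no such time.
\item For each $e$ with $\Gamma(e)\neq\emptyset$, let $\theta_e(t)$ be the solution of $\sum_{\sigma\in\Gamma(e)}(\theta_e(t)-h_\sigma(t))_+=W$.
\item The \emph{share} of $e$ at $\sigma\in\Gamma(e)$ is $f_{e\sigma}(t)=(\theta_e(t)-h_\sigma(t)-1)_+/W$. All other shares are $0$.
\item The slot $\sigma$ is \emph{overloaded} at time $t$ if $\sum_e f_{e\sigma}(t)>s_\sigma$.
\end{enumerate}
\textbf{Output:} the \emph{heights} $H_e=\min_{\sigma\in\Gamma(e)}h_\sigma(\tau)$, with $H_e=\infty$ if $\Gamma(e)=\emptyset$, and the assignment
\[
x_{e\sigma}=\frac1\tau\sum_{t=0}^{\tau-1}f_{e\sigma}(t)\cdot\mathbf 1[\sigma\text{ is not overloaded at time }t].
\]
\end{algorithm}

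\subsection{Comparison to prior work}
The reduction to vertex capacities goes back to Charikar's linear program~\cite{Cha00} and is explicit in \cite{SW20}. Our $k_S$ and $k_T$ correspond to the fixed peeling thresholds of \cite{MPQR25}. As in that paper, the algorithm stops with a dense subgraph when a set fails to shrink. Raising the prices of overloaded resources is also classical: see the auction algorithm~\cite{Ber88}, the primal-dual algorithm of \cite{BGM14}, and proportional allocation~\cite{AZM18,LMRS25}.

What we add to this process is the delays. Information takes $D_\sigma$ steps to cross a slot $\sigma$. By giving long delays to slots shared by many edges, we will keep small the set of edges that can influence any given edge.

\subsection{Analysis of Algorithm~\ref{alg:base}}
The level $h_\sigma(t)$ is a multiple of $D_\sigma$ and is nondecreasing in $t$. Hence $\theta_e(t)$ is nondecreasing too. For every edge with $\Gamma(e)\ne\emptyset$, the definitions give
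\begin{equation}\label{eq:basic}
\theta_e(t)\le\min_{\sigma\in\Gamma(e)}h_\sigma(t)+W\le H_e+W,
\qquad
1-\eps=1-\frac KW\le\sum_\sigma f_{e\sigma}(t)\le1 .
\end{equation}
For an integer $j$, let $F_j=\{e\in F:H_e\ge j\}$. Thus $F_j=F$ for $j\le0$.

\begin{lemma}\label{lem:base}
Algorithm~\ref{alg:base} has the following properties.
\begin{enumerate}
\item[(a)] For $\Lambda\ge0$, there are at most $\Lambda+D_\sigma$ times at which $\sigma$ is overloaded and has level below $\Lambda$.
\item[(b)] Every slot satisfies $\sum_e x_{e\sigma}\le s_\sigma$. If $H_e<L$, all slots of $e$ have delay at most $D$, and $\tau\ge W(L+W+D)$, then $\sum_\sigma x_{e\sigma}\ge1-2\eps$.
\item[(c)] For $j\ge1$, the slots of delay $1$ with $h_\sigma(\tau)\ge j$ have total size at most $|F_{j-W}|$.
\item[(d)] Suppose every edge has at most four slots of delay $D$. For $j\ge1$, the slots of delay $D$ with $h_\sigma(\tau)\ge j$ have total size at most $4|F_{j-W-D}|$.
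\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\sigma$ is overloaded at level $h$, then $D_\sigma$ steps later its level exceeds $h$. So it is overloaded at most $D_\sigma$ times at each level. There are at most $\lceil\Lambda/D_\sigma\rceil$ possible levels below $\Lambda$.

(b) The first claim follows from the definition of $x$. For the second, by \eqref{eq:basic}, the edge $e$ has positive shares only at slots of current level below $L+W$. By (a), discarding the overloaded terms lowers its average total share by at most $K(L+W+D)/\tau\le\eps$. Before discarding, that average is at least $1-\eps$.

(c) Such a slot $\sigma$ was overloaded at some time $t$ with $h_\sigma(t)=h_\sigma(\tau)-1$. Since $\theta_e(t)\le\theta_e(\tau)$,
\[
s_\sigma<\sum_{e:\,\sigma\in\Gamma(e)}\frac{(\theta_e(\tau)-h_\sigma(\tau))_+}{W}.
\]
Sum over these slots. Each edge contributes at most $1$ in total, by the definition of $\theta_e(\tau)$. It contributes only if $\theta_e(\tau)>j$, and then $e\in F_{j-W}$ by \eqref{eq:basic}.

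(d) Such a slot was overloaded at a level of at least $j-D$. At that time, more than $s_\sigma$ edges had a positive share in it. Each of them has $\theta_e(\tau)>j-D$, and so lies in $F_{j-W-D}$. Each edge is counted for at most four slots.
\end{proof}

We first apply the process with one slot per vertex.

\begin{lemma}[Size reduction]\label{lem:shrink}
Let $G=(V,E)$ be a capacitated graph with $|E|\le n^2$, and let $\gamma\ge2$. In $O(\log\gamma)$ deterministic rounds with $O(|E|+n^\delta)$ total memory, we can find either a witness or a set $U$ such that
\[
|E(U)|\le\frac{|E|}{\gamma}
\qquad\text{and}\qquad
\mu(G)\le\frac1{1-2\eps}\max\Big\{\mu(G[U]),\frac{1+\eps}{1-\eps}\Big\}.
\]
\end{lemma}
\begin{proof}
Run Algorithm~\ref{alg:base} on $F=E$ with $K=2$, where the slots of an edge are its endpoints. Vertex $v$ has size $(1+\eps)k_v$ and delay $1$. Set $L=W\max\{1/\eps,\lceil\log_{1+\eps}\gamma\rceil\}$ and $\tau=6L/\eps$. Let $U_j(t)=\{v:h_v(t)\ge j\}$. If one of $U_1(\tau),\dots,U_L(\tau)$ is a witness, return it. Otherwise return $U=U_L(\tau)$. Only the current levels need to be stored. Each step and each test takes $O(1)$ rounds, and we perform them one after another.

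Suppose no witness is found. Since $F_j=E(U_j(\tau))$, Lemma~\ref{lem:base}(c) gives
\[
|F_j|\le k(U_j(\tau))\le |F_{j-W}|/(1+\eps)\qquad(1\le j\le L).
\]
Thus $|E(U)|=|F_L|\le|E|/\gamma$.

Now fix a nonempty $Y\subseteq V$. For $t\in\{0,\dots,\tau-1\}$ and $j\in\{L,\dots,2L-1\}$, call an edge $e$ \emph{bad} if $j<\theta_e(t)\le j+W$, or if at time $t$ one of its endpoints is overloaded and has level below $2L$. For a fixed edge, the first condition holds for at most a $W/L\le\eps$ fraction of the pairs $(t,j)$. By Lemma~\ref{lem:base}(a), the second holds for at most a $2(2L+1)/\tau\le\eps$ fraction. So we can choose $(t,j)$ for which at most $2\eps|E(Y)|$ edges of $E(Y)$ are bad.

Let $e\in E(Y)$ not be bad. If $\theta_e(t)>j+W$, then by \eqref{eq:basic} both endpoints of $e$ lie in $Y\cap U_j(t)$, which is a subset of $U$. Otherwise $\theta_e(t)\le j$, and $e$ gives a total share of at least $1-\eps$ to vertices of $Y\setminus U_j(t)$ that are not overloaded. Therefore
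\[
(1-2\eps)|E(Y)|\le\mu(G[U])\,k(Y\cap U_j(t))+\frac{1+\eps}{1-\eps}\,k(Y\setminus U_j(t)).
\]
Dividing by $k(Y)$ proves the bound on $\mu(G)$.
\end{proof}

\section{$O(\log\log n)$ MPC rounds in the sublinear memory regime}\label{sec:mpc}
With $\gamma>|E|$, Lemma~\ref{lem:shrink} finds a witness in $O(\log n)$ rounds unless $\mu(G)\le1+O(\eps)$. We will use it only with $\gamma=\poly\log n$, to gain a polylogarithmic factor of spare memory. This section shows how to finish in $O(\log\log n)$ further rounds.

\subsection{Our improved approach}
Graph exponentiation~\cite{LW10} collects neighborhoods of radius $r$ in $O(\log r)$ rounds, provided that they fit in memory. We combine three ideas to make them fit.

\textbf{Slow slots as filters.} If every slot of delay $D$ is shared by at most $2^{O(D)}$ edges, then the state of an edge after $t$ steps depends on only $2^{O(t)}$ edges. To keep the sets $F_j$ shrinking geometrically, however, we must make such a slot larger than the true capacity by a factor $2^{\Omega(D)}$. An assignment to these slots thus does not certify low density. We use it instead to select edges. An edge assigned to a slow slot earns a temporary \emph{ticket} to a faster and less crowded slot of the same vertex. There are $O(\log\log n)$ \emph{classes} of slots, and class $0$ has essentially the true capacities. We repeat this in phases. Edges earn tickets rarely, so in most phases they must be assigned to class $0$. This repeated selection is similar in spirit to Clarkson's reweighting~\cite{Cla95}. A phase shortens the relevant distances by only a constant factor, so the collected neighborhoods can be repaired in $O(1)$ rounds.

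\textbf{Expanders in place of sampling.} A vertex of large capacity must accept many edges even in class $0$. We split it into about $k_v$ \emph{cells} connected by an expander, and let each edge use a constant number of cells. As in the classical construction of concentrators from expanders (see \cite{GG81}), this loses almost no capacity. It also lets us handle $k_S$ and $k_T$ in the same way, however different they are.

\textbf{Tiers of memory.} With linear total memory, few edges can store large neighborhoods. Each edge therefore has a \emph{tier}, which determines its memory and how long it runs Algorithm~\ref{alg:base}. An edge whose height becomes too large moves up one tier. Such doubly exponential budgets originate in MPC connectivity algorithms~\cite{ASS18,BDE19}. Within a tier we freeze the vertices of very high degree, following \cite{GU19,GLM19,MPQR25}.

\medskip
\textbf{Parameters.} Let $\ell_0\ge10^4$ be a multiple of $100$. Let $\ell_{c+1}$ be the least multiple of $100$ that is at least $1.01\ell_c$, so that $\ell_{c+1}\le1.02\ell_c$. Put $B_c=8^{\ell_c}$. We choose the constant $\ell_0$ large enough that
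\begin{equation}\label{eq:sum}
\sum_{c\ge0}B_c^{-0.005}\le\eps/8 .
\end{equation}
Further, let
\[
K=2\cdot8^{20\ell_0+1},\quad W=K/\eps,\quad L_i=3W\ell_i/\eps,\quad \tau_i=3WL_i,\quad I=\min\{i:B_i\ge n^4\},\quad P=3I/\eps .
\]
Here $K$ and $W$ are constants, $L_i$ and $\tau_i$ are $O(\ell_i)$, and $I$ and $P$ are $O(\log\log n)$.

\textbf{Cells, slots, and tickets.} Algorithm~\ref{alg:mpc} takes a capacitated graph $G=(V,E)$ with $|E|=O(n^2)$ and $9/\eps^2\le k_v=O(n)$. Let $N_v$ be the least perfect square that is at least $(1+4\eps)k_v$. Rounding up adds at most $3\sqrt{k_v}\le\eps k_v$, so
\[
(1+4\eps)k_v\le N_v\le(1+5\eps)k_v .
\]
Each vertex $v$ has its own copy $X_v$ of the $N_v$-node expander from Theorem~\ref{thm:expander}. The nodes of $X_v$ are the \emph{cells} of $v$. For every cell $y$ and every class $c\ge0$ there is a slot $(y,c)$, with the following parameters.
\[
\begin{array}{c|ccc}
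 & \text{delay} & \text{size } s_c & \text{weight } w_c\\ \hline
c=0 & 1 & 1 & 1-2\eps\\
c\ge1 & \ell_c & B_c^{0.96} & 2B_c^{0.95}
\end{array}
\]
The weight measures how much capacity a slot stands for (Lemma~\ref{lem:hall}). Cells and slots are only names, and unused ones take no memory.

An \emph{incidence} is a pair $(e,v)$ where $v$ is an endpoint of $e$. A \emph{ticket} belongs to an incidence $(e,v)$. It specifies a class and a cell of $v$, and it is valid during an interval of phases.

\begin{algorithm}[h]
\caption{Finds a witness unless $\mu(G)\le1+O(\eps)$}
\label{alg:mpc}
Initially every edge has tier $0$ and there are no tickets. For each phase $p=1,\dots,P$:
\begin{enumerate}
\item \textbf{Issue fresh tickets.} A vertex $v$ is \emph{frozen for tier $i$} if more than $B_ik_v/2$ edges of tier $i$ are incident to it. If it is not, then every incidence $(e,v)$ with $e$ of tier $i$ receives a \emph{fresh} ticket of class $i$, valid in this phase only. These tickets are spread as evenly as possible over the cells of $v$.

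\item \textbf{Attach edges to slots.} Every incidence $(e,v)$ with a valid ticket \emph{uses} the one of smallest class. Let $c$ and $y$ be its class and cell.
\begin{itemize}
\item If $c=0$, then $e$ is \emph{adjacent} to all slots $(y',0)$ with $\dist_{X_v}(y,y')\le20\ell_0$.
\item If $c\ge1$, the incidences using class-$c$ tickets at $y$ are given distinct walks of length $\ell_c$ from $y$ in $X_v$. The edge $e$ is \emph{adjacent} to $(y,c)$ and $(y',c)$, where $y'$ is the end of its walk.
\end{itemize}

\item \textbf{Close slots.} A slot of class $c$ is \emph{closed for tier $i$} if it is adjacent to at least $w_c$ edges of tier greater than $i$.

\item \textbf{Assign.} For each tier $i$, separately and in parallel, run Algorithm~\ref{alg:base} with $\tau=\tau_i$ on the edges of tier $i$. Here $\Gamma(e)$ consists of the slots adjacent to $e$ that are not closed for tier $i$.

\item \textbf{Test.} If, in the run of some tier $i$, a set $F_j$ with $1\le j\le L_i$ satisfies the condition of Lemma~\ref{lem:witness}, return the resulting witness.

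\item \textbf{Earn tickets.} If $x_{e\sigma}\ge\eps$ for a slot $\sigma=(y,c+1)$ with $c\ge0$ and $y\in X_v$, then $(e,v)$ \emph{earns} a ticket of class $c$ at $y$, valid in the next $B_c^{0.01}$ phases. An incidence earns at most one ticket per phase, with ties broken by cell name.

\item \textbf{Lift.} Every edge of tier $i$ with $H_e\ge L_i$ is \emph{lifted} to tier $i+1$.
\end{enumerate}
If no phase returns a witness, return \textsc{none}.
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg:mpc}}
Every edge is adjacent to at most $K$ slots, of which at most four have positive class. There are $B_c$ walks of length $\ell_c$ from a cell, counted with edge multiplicities. The next lemma therefore shows that Step~2 is well defined.

\begin{lemma}[Few tickets per cell]\label{lem:tickets}
In every phase, the valid tickets of a tier-$i$ edge have class at most $i$, and an incidence has at most one valid ticket of each class. Each cell has at most $B_c$ valid tickets of class $c$.
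\end{lemma}
\begin{proof}
We use induction on the phase. The class of an earned ticket is one less than the class used to earn it, and tiers never decrease. So the earned tickets of a tier-$i$ edge have class below $i$, while its fresh tickets have class $i$. An incidence earns a class-$c$ ticket only while using class $c+1$, and hence only when it has no valid class-$c$ ticket. This proves the first sentence.

Since $N_v\ge k_v$ and $B_c$ is even, a cell $y$ receives at most $B_c/2$ fresh tickets of class $c$. Now consider the class-$c$ tickets earned at $y$ in one phase. Let $i$ be the least tier for which $(y,c+1)$ is not closed. Lower tiers earn none of these tickets. Tier $i$ earns at most $s_{c+1}/\eps$, by Lemma~\ref{lem:base}(b). Higher tiers together have fewer than $w_{c+1}\le s_{c+1}$ edges adjacent to the slot. Since $s_{c+1}\le B_c^{0.98}$, the number of valid earned class-$c$ tickets at $y$ is at most
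\[
B_c^{0.01}\cdot 2s_{c+1}/\eps\le 2B_c^{0.99}/\eps\le B_c/2,
\]
where the last step uses \eqref{eq:sum}.
\end{proof}

\begin{lemma}[Splitting preserves capacity]\label{lem:hall}
Fix a phase and a vertex $v$. Let $J$ be a set of edges incident to $v$ whose incidences at $v$ all have valid tickets. The slots of $v$ adjacent to edges of $J$ have total weight at least $\min\{k_v,|J|\}$.
\end{lemma}
\begin{proof}
Different classes use disjoint slots, and $x\mapsto\min\{k_v,x\}$ is subadditive. So we may assume that $J$ is nonempty and that all its incidences at $v$ use the same class $c$. Let $A$ be the set of cells $y\in X_v$ such that $(y,c)$ is adjacent to an edge of $J$. Let $M$ be the adjacency matrix of $X_v$.

\textbf{Case $c\ge1$.} The edges of $J$ have distinct walks of length $\ell_c$ with both ends in $A$. By Theorem~\ref{thm:expander},
\[
|J|\le\mathbf 1_A^\top M^{\ell_c}\mathbf 1_A\le B_c|A|^2/N_v+B_c^{0.95}|A| .
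\]
If $|A|\le N_vB_c^{-0.05}$, this gives $|J|\le w_c|A|$. Otherwise $w_c|A|>2B_c^{0.9}N_v\ge k_v$.

\textbf{Case $c=0$.} Let $Y$ be the set of cells of the tickets used. By Lemma~\ref{lem:tickets}, $|Y|\ge|J|/B_0$. The probability vector $z=(M/8)^{20\ell_0}\mathbf 1_Y/|Y|$ is supported on $A$. By Cauchy--Schwarz and Theorem~\ref{thm:expander},
\[
\frac1{|A|}\le\|z\|_2^2\le\frac1{N_v}+\frac{(8^{-0.05})^{40\ell_0}}{|Y|}\le\frac1{N_v}+\frac1{B_0|J|}.
\]
Hence $\min\{k_v,|J|\}/|A|\le1/(1+4\eps)+1/B_0\le1-2\eps=w_0$.
\end{proof}

We use this to show that few edges reach high tiers.

\begin{lemma}[High tiers are small]\label{lem:tiers}
Let $Q=B_0(3W)^{P}=\poly\log n$. Throughout Algorithm~\ref{alg:mpc}, at most $Q|E|/B_i$ edges have tier at least $i$. In particular, no edge reaches tier $I$.
\end{lemma}
\begin{proof}
Fix a tier $i$ and a phase that does not return a witness. Let $m_i$ and $m_{>i}$ be the numbers of edges of tier $i$ and of higher tiers at the start of the phase. Let $a_j=|F_j|$ in the run of tier $i$. For $1\le j\le L_i$, the failed test gives
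\[
a_j\le\sum_v\min\{k_v,d_{F_j}(v)\}.
\]
The vertices frozen for tier $i$ have total capacity at most $4m_i/B_i$. By Lemma~\ref{lem:hall}, the other vertices contribute at most the total weight of the slots adjacent to $F_j$. Each such slot is closed for tier $i$ or has final level at least $j$. By Step~3, the closed slots have total weight at most $Km_{>i}$. We bound the remaining slots class by class, using Lemma~\ref{lem:base}(c) and~(d). With $Z=4m_i/B_i+Km_{>i}$, this gives
\begin{equation}\label{eq:rec}
a_j\le Z+(1-2\eps)\,a_{j-W}+\sum_{c\ge1}8B_c^{-0.01}\,a_{j-W-\ell_c}.
\end{equation}

Let $\eta=\eps/W$. We claim that $a_j\le Z/\eps+m_i\exp(-\eta j)$ for all $j\le L_i$. This is clear for $j\le0$. Since $\eta\le0.01$, we have $\exp(\eta\ell_c)\le B_c^{0.005}$. So \eqref{eq:sum} gives $\sum_{c\ge1}8B_c^{-0.01}\exp(\eta\ell_c)\le\eps$. Substituting the induction hypothesis into \eqref{eq:rec}, we get
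\[
a_j\le Z+(1-\eps)\frac Z\eps+(1-\eps)\exp(\eps)\,m_i\exp(-\eta j)\le\frac Z\eps+m_i\exp(-\eta j),
\]
which proves the claim. As $\exp(-\eta L_i)=\exp(-3\ell_i)\le1/B_i$, the number of edges lifted from tier $i$ is
\[
a_{L_i}\le W(m_{>i}+m_i/B_i).
\]

Let $M_i(p)$ be the number of edges of tier at least $i$ after $p$ phases. We have shown that
\[
M_{i+1}(p+1)\le(1+W)M_{i+1}(p)+WM_i(p)/B_i .
\]
Also $M_0(p)=|E|$, and $M_i(0)=0$ for $i\ge1$. Since $B_{i+1}\le B_i^2$, induction on $p$ gives $M_i(p)\le(3W)^pB_0|E|/B_i$. Finally, $Q|E|<n^4\le B_I$ for large $n$.
\end{proof}

\begin{lemma}[Approximation]\label{lem:correct}
If Algorithm~\ref{alg:mpc} returns \textsc{none}, then $\mu(G)\le(1+5\eps)/(1-8\eps)$.
\end{lemma}
\begin{proof}
Call an edge \emph{settled} in a phase if it is not lifted and neither of its incidences earns a ticket. By Lemma~\ref{lem:tiers}, an edge is lifted at most $I$ times and all classes in use are below $I$. After earning a class-$c$ ticket, an incidence cannot earn another of that class for $B_c^{0.01}$ phases. So the number of phases in which an edge is not settled is at most
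\[
I+2\sum_{c<I}\big(1+PB_c^{-0.01}\big)\le3I+\eps P=2\eps P .
\]
Fix a nonempty $Y\subseteq V$. By averaging, in some phase at least $(1-2\eps)|E(Y)|$ edges of $E(Y)$ are settled.

Consider a settled edge $e$ of tier $i$ in this phase. It has $H_e<L_i$, its slots have delay at most $\ell_i$, and $\tau_i\ge W(L_i+W+\ell_i)$. Lemma~\ref{lem:base}(b) gives $\sum_\sigma x_{e\sigma}\ge1-2\eps$. Since $e$ earns no ticket, each of its at most four slots of positive class receives less than $\eps$. Thus $e$ assigns at least $1-6\eps$ to class-$0$ slots of its endpoints.

A class-$0$ slot is closed for every tier below the highest tier adjacent to it. So only one run uses it, and it receives at most $1$ in total. It follows that
\[
(1-2\eps)(1-6\eps)|E(Y)|\le\sum_{v\in Y}N_v\le(1+5\eps)k(Y).\qedhere
\]
\end{proof}

\subsection{Simulating a phase in $O(1)$ rounds}
For a phase $p$ and a tier $i$, we define a \emph{link graph} $\cG_i^p$ from the state after Step~1. Its nodes are the edges of $G$ of tier at least $i$. Suppose two distinct nodes hold valid tickets of classes $c,c'$ at cells $y,y'$ of the same vertex $v$. Then they are joined by a \emph{link} of length
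\[
\ell_c+\ell_{c'}+\dist_{X_v}(y,y').
\]
All valid tickets create links, whether or not they are used. The \emph{$r$-ball} of a node lists the nodes within distance $r$ of it, together with their distances.

\begin{lemma}[Balls are small and change slowly]\label{lem:links}
\leavevmode
\begin{enumerate}
\item[(a)] For $r\ge0$, a node of $\cG_i^p$ has at most $2^{11r}$ links of length at most $r$, and its $r$-ball has at most $2^{12r}$ nodes.
\item[(b)] Let $i\ge1$ and $r<\ell_i$. Two nodes within distance $r$ in $\cG_i^{p+1}$ are within distance $3r$ in $\cG_{i-1}^p$.
\item[(c)] Two tier-$i$ edges adjacent to a slot $\sigma$ in phase $p$ are within distance $42\ell_0D_\sigma$ in $\cG_i^p$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Lengths are positive integers, so it suffices to treat integers $r\ge1$. By Lemma~\ref{lem:tickets}, a node has at most $2r$ tickets with $\ell_c\le r$. At most $8^{r+1}$ cells are within distance $r$ of the cell of such a ticket. Each of these cells has at most $\sum_{c':\,\ell_{c'}\le r}B_{c'}\le2\cdot8^r$ tickets with $\ell_{c'}\le r$. The product is $32r\cdot64^r\le2^{11r}$.

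An integer $s\ge1$ is an ordered sum of positive integers in $2^{s-1}$ ways. So at most $2^{s-1}2^{11s}$ paths of length exactly $s$ start at a node. The ball thus has at most $1+\sum_{s=1}^r2^{12s-1}\le2^{12r}$ nodes.

(b) Every node of $\cG_i^{p+1}$ is a node of $\cG_{i-1}^p$, because a phase raises tiers by at most one. Consider a link of $\cG_i^{p+1}$ of length below $\ell_i$. Its two tickets have class below $i$ and belong to edges of tier at least $i$, so they are not fresh.

Take one of them, of class $c$ at cell $y$. Either it was valid in phase $p$, or it was earned in phase $p$ using a ticket of class $c+1$ at a cell within distance $\ell_{c+1}$ of $y$. In both cases, its incidence held in phase $p$ a valid ticket of some class $\hat c$ at some cell $\hat y$ with
\[
\ell_{\hat c}+\dist(\hat y,y)\le2\ell_{c+1}\le3\ell_c .
\]
By the triangle inequality, the two nodes are joined in $\cG_{i-1}^p$ by a link at most three times as long. Apply this to every link of a shortest path.

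(c) If $\sigma$ has class $0$, the cells of both used tickets are within distance $20\ell_0$ of its cell. The link then has length at most $42\ell_0$. If $\sigma$ has class $c\ge1$, the same argument gives length at most $4\ell_c=4D_\sigma$.
\end{proof}

\begin{lemma}[Simulation]\label{lem:simulate}
There is a constant $C=C(\eps,\delta)\ge1$ such that Algorithm~\ref{alg:mpc} can be executed deterministically in $O(1)$ rounds per phase, with $O(n^\delta)$ memory per machine and $O(|E|\log^Cn+n^\delta)$ total memory.
\end{lemma}
\begin{proof}
Each edge stores its tier and its $O(I)$ valid tickets. Steps~1--3 count and rank incidences by vertex, cell, or slot. Step~5 computes the degrees in $L_i=O(\log n)$ edge sets per tier, which we do in parallel. Steps~6 and~7 are local to each edge. These steps take $O(1)$ rounds and $\poly\log n$ words per edge, so it remains to implement Step~4.

Let $R_i=\delta\ell_i/100$. We maintain the following invariant: before Step~4 of phase $p$, for every $i<I$, every node of $\cG_i^p$ stores its $R_i$-ball.

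\paragraph{Maintaining the balls.} Every link is longer than $R_0$, so the balls for $i=0$ are singletons. In phase $1$ the other link graphs are empty. Thus the invariant holds initially.

Now let $e$ be a node of $\cG_i^{p+1}$ with $i\ge1$. We have $3R_i/4\le R_{i-1}$. By Lemma~\ref{lem:links}(b), the $(R_i/4)$-ball of $e$ in $\cG_i^{p+1}$ is contained in its stored ball in $\cG_{i-1}^p$. The node $e$ fetches the new tiers and tickets of all nodes in that stored ball. It then computes its new $(R_i/4)$-ball locally, finding distances between cells by searching the expanders to depth $R_i/4$.

We then double the radius twice. A path of length in $(r,2r]$ consists of a path of length at most $r$, one link of length at most $2r$, and another path of length at most $r$. So the $2r$-balls are obtained by joining the $r$-balls, the list of these links, and the $r$-balls again, and taking minimum distances. To list the links, each ticket with $\ell_c\le2r$ enumerates the cells within distance $2r$ of its own, and we join the result with the tickets having $\ell_{c'}\le2r$. A doubling takes $O(1)$ rounds. By the counts in the proof of Lemma~\ref{lem:links}(a), it creates $O(2^{12r}2^{22r}2^{12r})$ records per node. This is $O(2^{23R_i})$, since $r\le R_i/2$.

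\paragraph{Running Algorithm~\ref{alg:base}.} Fix a tier $i$. Suppose that every tier-$i$ edge $e$ stores $\Gamma(e)$, together with the level and overload status of these slots at all times up to $t$. Initially $t=-1$.

We claim that, for every integer $u\ge1$, the levels of the slots of $e$ up to time $t+u$ can be computed from the data of the tier-$i$ edges within distance $42\ell_0(u-1)$ of $e$. We use induction on $u$. The levels of $\sigma\in\Gamma(e)$ up to time $t+u$ are determined by its levels and statuses up to time $t+u-D_\sigma$. If $u\le D_\sigma$, these are stored at $e$. Otherwise, they are determined by the levels, up to time $t+u-D_\sigma$, of all slots of all edges $e'$ with $\sigma\in\Gamma(e')$. By Lemma~\ref{lem:links}(c), each such $e'$ is within distance $42\ell_0D_\sigma$ of $e$. By induction, it needs only data within a further distance $42\ell_0(u-D_\sigma-1)$. This proves the claim.

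Let $g=1+\lfloor R_i/(42\ell_0)\rfloor$. Each edge fetches the data in its $R_i$-ball and computes the levels of its slots, and hence its shares, up to time $t+g$. We sum the shares for each pair of a slot and a time, and return the overload statuses to the edges. This advances $t$ by $g$ in $O(1)$ rounds. Since $g=\Omega(\ell_i)$ and $\tau_i=O(\ell_i)$, a constant number of repetitions completes the run. All shares are integer multiples of the constant $1/(K!\,W)$, so the arithmetic is exact.

\paragraph{Memory.} The tickets and history of one edge take $O(\log n)$ words. So a node of $\cG_i^p$ uses at most $2^{23R_i}\poly\log n$ words in all of the above. For $i<I$ we have $B_i<n^4$, and therefore
\[
2^{23R_i}\le B_i^{\delta/8}\le\min\{B_i,\,n^{\delta/2}\}.
\]
The second bound shows that the data of a node fits on one machine. The first bound and Lemma~\ref{lem:tiers} show that all nodes of $\cG_i^p$ together use at most $Q|E|\poly\log n$ words. Summing over $i<I$ gives $|E|\poly\log n$.
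\end{proof}

\subsection{The final algorithm}
We now combine the size reduction with Algorithm~\ref{alg:mpc}. Capacities will come from the set
\[
\cK=\{2^i(1+j\eps):\ i,j\in\mathbb Z,\ 0\le j<1/\eps\}\cap[1/4,n].
\]
It has $O(\log n)$ elements, and consecutive ones differ by a factor of at most $1+\eps$.

\begin{lemma}[Finding a witness]\label{lem:gap}
Let $G=(V,E)$ be a capacitated graph with $|E|\le n^2$ and capacities in $\cK$. A deterministic algorithm returns either a witness or \textsc{none}, and returns a witness whenever $\mu(G)>1+20\eps$. It uses $O(\log\log n)$ rounds, $O(n^\delta)$ memory per machine, and $O(|E|+n^\delta)$ total memory.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:shrink} with $\gamma=\log^Cn$, where $C$ is the constant of Lemma~\ref{lem:simulate}. This takes $O(\log\log n)$ rounds. If it finds no witness, take $G[U]$, replace each edge by $36/\eps^2$ parallel copies, and multiply all capacities by $36/\eps^2$. This changes neither $\mu$ nor the witnesses, and all capacities are now at least $9/\eps^2$.

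Run Algorithm~\ref{alg:mpc} on this graph, which has $O(|E|/\log^Cn)$ edges. By Lemma~\ref{lem:simulate}, this takes $O(P)=O(\log\log n)$ rounds and $O(|E|+n^\delta)$ total memory. Any witness it returns is a witness in $G$. If it returns \textsc{none}, then Lemmas~\ref{lem:shrink} and~\ref{lem:correct} give
\[
\mu(G)\le\frac{1+5\eps}{(1-2\eps)(1-8\eps)}\le1+20\eps .\qedhere
\]
\end{proof}

Trying every pair $(k_S,k_T)\in\cK^2$ could multiply the memory by $\Theta(\log^2n)$. The next lemma avoids this. It is related to the observation of \cite{MP26} that a single peeling step either shrinks the graph substantially or reveals a dense subgraph.

Let $S_i\subseteq V_1$ and $T_i\subseteq V_2$ consist of the vertices with input degree in $[2^i,2^{i+1})$. Let $\rho_0$ be the maximum of $\rho(S_i,T_j)$ over nonempty $S_i$ and $T_j$. A pair $(k_S,k_T)\in\cK^2$ is \emph{useful} if $2\sqrt{k_Sk_T}\ge\rho_0$.

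\begin{lemma}[Total size of the guesses]\label{lem:guesses}
The graphs $G(k_S,k_T)$, over all useful pairs, have $O(m)$ edges in total.
\end{lemma}
\begin{proof}
For $s\ge0$ let $z_s=2^{s+4}/\rho_0^2$. Suppose an edge of $E(S_i,T_j)$ with $i+j=s$ appears in $G(k_S,k_T)$ for a useful pair. Then $k_S<2^{i+1}$, $k_T<2^{j+1}$, and $k_Sk_T\ge\rho_0^2/4$. It follows that
\[
2^{i+1}/z_s<k_S<2^{i+1}\qquad\text{and}\qquad 2^{j+1}/z_s<k_T<2^{j+1}.
\]
So the edge appears in no graph if $z_s\le1$, and in $O((1+\log z_s)^2)$ graphs otherwise.

Both $\sum_i2^i|S_i|$ and $\sum_j2^j|T_j|$ are at most $m$. By the definition of $\rho_0$ and Cauchy--Schwarz,
\[
\sum_{i+j=s}|E(S_i,T_j)|\le\rho_02^{-s/2}\sum_{i+j=s}\sqrt{2^i|S_i|\cdot2^j|T_j|}\le\rho_02^{-s/2}m=\frac{4m}{\sqrt{z_s}} .
\]
Since $z_{s+1}=2z_s$, the sum of $(1+\log z_s)^2/\sqrt{z_s}$ over all $s$ with $z_s>1$ is $O(1)$.
\end{proof}

\begin{theorem}\label{thm:main}
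For all constants $\eps>0$ and $\delta\in(0,1)$, a deterministic MPC algorithm outputs a $(1+\eps)$-approximate directed densest subgraph in $O(\log\log n)$ rounds. It uses $O(n^\delta)$ memory per machine and $O(m+n)$ total memory.
\end{theorem}
\begin{proof}
We prove the factor $1+23\eps$. The theorem follows by rescaling $\eps$.

\paragraph{Algorithm description.} Compute the degrees and $\rho_0$. For all useful pairs in parallel, apply Lemma~\ref{lem:gap} to $G(k_S,k_T)$. Among the witnesses found, output one whose pair has the largest product $k_Sk_T$. If none is found, output a pair $(S_i,T_j)$ of density $\rho_0$.

\paragraph{Algorithm memory and round complexity.} The degrees and the $O(\log^2n)$ values $\rho(S_i,T_j)$ are computed in $O(1)$ rounds with linear memory. Each edge then determines the graphs it belongs to, and prefix sums allocate its copies. By Lemmas~\ref{lem:gap} and~\ref{lem:guesses}, the parallel runs take $O(\log\log n)$ rounds and $O(m+n^\delta\log^2n)=O(m+n)$ total memory.

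\paragraph{Algorithm approximation.} By Lemma~\ref{lem:reduction}(a), the output always has density at least $\rho_0$. Take $a,b$ from Lemma~\ref{lem:reduction}(b), and let $\beta=1+21\eps$. Let $k_S$ and $k_T$ be the largest elements of $\cK$ that are at most $a/\beta$ and $b/\beta$, respectively. They exist because $a,b\ge1/2$, and they satisfy
\[
2\sqrt{k_Sk_T}\ge\frac{\rho^*}{(1+\eps)\beta}\ge\frac{\rho^*}{1+23\eps}.
\]
If this pair is not useful, then $\rho_0>2\sqrt{k_Sk_T}$ and we are done. If it is useful, then its run finds a witness, because $\mu(G(k_S,k_T))\ge\beta>1+20\eps$. The output is then a witness for a pair with product at least $k_Sk_T$. By Lemma~\ref{lem:reduction}(a), its density exceeds $2\sqrt{k_Sk_T}$.
\end{proof}

\begin{corollary}\label{cor:undirected}
The guarantees of Theorem~\ref{thm:main} also hold for maximizing $|E(U)|/|U|$ in an undirected graph.
\end{corollary}
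\begin{proof}
For $k\in\cK$, let $Y_k$ be the set of vertices of degree at least $k$. Let $\rho_0$ now be the largest density of a nonempty $Y_k$. It can be computed in $O(1)$ rounds by counting vertices by degree and edges by their smaller endpoint degree. For each $k\in\cK$ with $k\ge\rho_0$, apply Lemma~\ref{lem:gap} to the subgraph induced by $Y_k$, with all capacities equal to $k$. This subgraph has at most $\rho_0|Y_k|\le2m\rho_0/k$ edges, and these bounds sum to $O(m)$. Output the witness for the largest successful $k$, or a set of density $\rho_0$ if there is none.

A densest subgraph has density $\rho^*\ge1/2$ and minimum degree at least $\rho^*$. Let $k$ be the largest element of $\cK$ that is at most $\rho^*/(1+21\eps)$, so that $Y_k$ contains this subgraph. Either $k<\rho_0$, or the run for $k$ finds a witness. In both cases the output has density at least $k\ge\rho^*/(1+23\eps)$.
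\end{proof}

\section{Conclusion and future work}
We showed that directed and undirected DS can be approximated within $1+\eps$ deterministically, in $O(\log\log n)$ rounds of sublinear-memory MPC with linear total memory.

Several questions remain. First, we prove no lower bound. Are $\Omega(\log\log n)$ rounds necessary under a standard MPC conjecture? Second, our constants are very large, mainly because of the expander parameters, and we have not implemented the algorithm. Is there a variant that is competitive with peeling on real graphs? Third, the ticket argument uses the fact that an edge has only two endpoints to choose from. Can it be extended to problems such as approximate matching, where the number of choices is unbounded?

\end{document}
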